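# An Approximation Scheme for the Age of Information in Wireless Networks with FIFO Queues and Bernoulli Arrivals

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A base station sends $N$ packet streams over unreliable i.i.d. channels, one transmission per slot. Packets arrive according to independent Bernoulli processes, wait in per-stream First-In First-Out (FIFO) queues, and are never dropped. We ask how closely a scheduler can approach the minimum weighted Age of Information (AoI). Kadota and Modiano proposed two policies for this system, neither with a guarantee relative to the optimum.

We show that, for every fixed $\varepsilon>0$ and every such network with load $\rho<1$, a policy within a factor $1+\varepsilon$ of the optimum can be computed and run in time polynomial in $N$, $1/\lambda_{\min}$ and $1/(1-\rho)$, where $\lambda_{\min}$ is the smallest arrival rate. Weights and channel reliabilities are arbitrary. The degree of the polynomial depends only on $\varepsilon$, but is very large. We also find the limiting optimum of a family of large symmetric networks. On that family, static priorities lose a factor of at least $1.48$ and Stationary Randomized policies lose a factor $\Omega(N)$.

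## 1 INTRODUCTION

The Age of Information of a destination is the time since the newest packet it holds was generated [2, 3]. Most scheduling guarantees for AoI assume that stale packets can be discarded. Many deployed systems do not allow this, because their packets sit in FIFO queues and must all be delivered in order. Kadota and Modiano [1] compared three queueing disciplines in a broadcast network with random arrivals. For queues that keep only the newest packet, they obtained policies within a factor $4$ of the optimum. For FIFO queues, they optimized over Stationary Randomized policies and evaluated a Max-Weight policy by simulation.

Two features make FIFO queues difficult. The first is that a packet of little value can block a valuable one. A delivery lowers the AoI by the *gap* between the arrival of the packet and that of its predecessor. Suppose that weights are equal, channels are reliable, queue 1 holds packets with gaps $1$ and $40$, and queue 2 holds one packet with gap $10$. Serving the largest Head-of-Line gap gives cumulative reductions $10,11,51$ over three slots. Serving queue 1 first gives $1,41,51$, which is better in total. A good decision thus depends on the contents of all $N$ queues.

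The second is that there is no capacity to spare. Approximation schemes usually pay for rounding with a small fraction of the slots. Here, wasting a fraction $\varepsilon$ of the slots destabilizes every network with $\rho>1-\varepsilon$.

Constant-factor guarantees are known when fresh packets are always available [4, 8] or old packets may be skipped [1, 5, 6]. Indexability for networks without queues is studied in [7]. For FIFO queues, the work closest to ours, besides [1], is [8]. Its guarantees require the designer to choose the arrival rates together with the schedule. A modified notion of age is analyzed in heavy traffic in [9], a finite set of packets under interference is treated in [10], and peak age under static priorities is computed in [11]. We know of no published guarantee against all non-anticipative policies for the FIFO model of [1] with arbitrary given arrival rates.

**We prove that the FIFO problem of [1] can be solved within a factor $1+\varepsilon$ at every load $\rho<1$, in time polynomial in $N$, $1/\lambda_{\min}$ and $1/(1-\rho)$ for fixed $\varepsilon$.** The proof has three parts:

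1. a closed form for the least AoI at which a large pool of similar streams can hold a slowly varying backlog;
2. a reduction of the steady-state problem to finite-horizon problems, with no loss of capacity;
3. a planning problem of bounded dimension that nearly lower-bounds every policy and that a real scheduler can track.

Several ingredients are borrowed. Looking past the head of a chain of jobs goes back to Horn [12], and we use the $c\mu$ priority order [13]. Splitting jobs by their ratio of weight to size appears in [14], and shifted partitions appear in [15]. Replacing many small projects by a fluid is standard for restless bandits [16, 17]. Following a periodically revised plan is the idea of discrete-review policies [18].

Sec. 2 gives the model and the main theorem. Sec. 3 studies pools, and Sec. 4 gives the reduction. Sec. 5 derives the lower bound, and Sec. 6 builds the policy. The longer proofs are in the appendices.

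## 2 SYSTEM MODEL

We use the FIFO model of [1]. At the start of each slot, a packet of stream $i\in\{1,\dots,N\}$ arrives with probability $\lambda_i>0$. The base station then idles or attempts to transmit the oldest packet of one queue. An attempt on stream $i$ succeeds with probability $p_i$, and its outcome is known at the end of the slot. A packet leaves its queue only when it is delivered. All arrivals and outcomes are independent.

Stream $i$ has weight $w_i>0$. Define
$$s_i=\frac1{p_i},\qquad \rho=\sum_i\lambda_is_i,\qquad c_i=\frac{w_i}{\lambda_i},\qquad \kappa_i=\frac{c_i}{s_i}.$$

### 2.1 Age of Information

Let $h_i(t)$ be $t$ minus the arrival time of the last packet of stream $i$ delivered before slot $t$. Let $\Pi$ be the class of non-anticipative, possibly randomized, policies. The objective is
$$\mathbb E[J^\pi]=\limsup_{T\to\infty}\frac1{TN}\sum_{t=1}^T\sum_{i=1}^Nw_i\,\mathbb E[h_i^\pi(t)],\qquad \mathbb E[J^*]=\inf_{\pi\in\Pi}\mathbb E[J^\pi].$$

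**Theorem 1 (Approximation scheme).** *For every $\varepsilon>0$ there are a constant $f(\varepsilon)$ and an algorithm with the following property. Given any network as above with $\rho<1$, the algorithm constructs a randomized work-conserving policy $\sigma\in\Pi$ with*
$$\mathbb E[J^\sigma]\le(1+\varepsilon)\,\mathbb E[J^*].$$
*The construction and each scheduling decision take at most $P^{f(\varepsilon)}$ operations, where $P=N+1/\lambda_{\min}+1/(1-\rho)$.*

An operation is an elementary operation on real numbers or a uniform random draw. Throughout, $O(\cdot)$ hides absolute constants only.

### 2.2 AoI in terms of backlog and gaps

The queues start empty. We extend the arrival processes to $t\le0$ and regard those packets as delivered. This affects $h_i$ only until the first delivery.

Let $Q_i(t)$ be the queue length at the end of slot $t$. Let $y_{ij}(t)$ be $\lambda_i$ times the gap of the $j$th most recent arrival of stream $i$. For fixed $t$, the $y_{ij}$ are independent, have mean $1$ and variance at most $1$, and are stochastically smaller than $1+\mathrm{Exp}(1)$. Put
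$$Y_i(q)=\sum_{j\le q}y_{ij},\qquad F=\sum_ic_iY_i(Q_i).$$
The AoI is the time since the last arrival plus the gaps of the queued packets. Hence
$$\sum_iw_i\,\mathbb E[h_i(t+1)]=\sum_ic_i+\mathbb E[F(t)].\tag{1}$$

**Lemma 2.** *For $\gamma\in(0,1/2]$ there are a constant $\Gamma=\Gamma(\gamma)\ge1$ and functions $Z_i,Z_i'\ge0$ of the gaps such that, for all $q$ and all $I\subseteq\{1,\dots,q\}$,*
$$|Y_i(q)-q|\le\gamma q+Z_i,\qquad \mathbb EZ_i\le1/\gamma,\quad \mathbb EZ_i^2\le\Gamma,\tag{2}$$
$$\sum_{j\in I}y_{ij}\le\Gamma|I|+\gamma q+Z_i',\qquad \mathbb EZ_i'\le\gamma.\tag{3}$$
*The same holds if the $y_{ij}$ are i.i.d. $\mathrm{Exp}(1)$.*

*Proof.* Kingman's bound [19] states that a random walk with step mean $-a<0$ and step variance $v$ has expected supremum at most $v/(2a)$. Let $Z_i$ be the sum of the suprema of $\pm(Y_i(q)-q)-\gamma q$. Then $\mathbb EZ_i\le1/\gamma$. The steps $\zeta$ of both walks satisfy $\mathbb Ee^{b\zeta}\le1$ for some $b=b(\gamma)>0$. So each supremum exceeds $x$ with probability at most $e^{-bx}$, which bounds $\mathbb EZ_i^2$.

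Take $\Gamma$ so large that also $(y_{ij}-\Gamma)^+$ has mean at most $\gamma/2$ and second moment at most $\gamma^2$. Then $Z_i'=\sup_q\sum_{j\le q}[(y_{ij}-\Gamma)^+-\gamma]$ satisfies (3). ∎

Taking $\gamma=1/2$ gives, for every policy,
$$\mathbb E\sum_ic_i(1+Q_i(t))\le5\sum_iw_i\,\mathbb E[h_i(t+1)].\tag{4}$$

### 2.3 Work conservation

The *size* of a packet is the number of attempts it needs. Sizes are independent and geometric with mean $s_i$. We couple policies by giving them the same arrivals and sizes.

For a set of streams, let $W$ be the total remaining size and let $X=\sum s_iQ_i$. Given the observed history, $W$ has mean $X$ and variance at most $X\max s_i$. The total work is the same under all work-conserving policies.

**Lemma 3.** *Every policy can be made work-conserving without increasing any $Q_i(t)$.*

*Proof.* Simulate the policy. If it attempts a packet that is still undelivered in reality, attempt that packet. Otherwise attempt any Head-of-Line packet. By induction, every packet has received at least as many real attempts as simulated ones. The outcomes that the simulation needs are therefore known. ∎

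## 3 POOLS OF SIMILAR STREAMS

A *pool* is a set of streams with a common value $\kappa_i=\kappa$. In this section $F$, $X$, $\lambda_{\min}$ and $S=\sum s_i$ refer to one pool. Define
$$\varphi(q)=1+q-\sqrt{1+2q},\qquad \Phi(x)=\kappa S\,\varphi(x/S).$$
The function $\Phi$ is convex, increasing and $\kappa$-Lipschitz, and
$$\kappa\max\{x/2-S/4,\ x-\sqrt{2Sx}\}\le\Phi(x)\le\kappa x.\tag{5}$$
We show that $\Phi(x)$ is essentially the least cost at which a large pool can hold backlog $x$. It is below $\kappa x$ because the scheduler can choose to hold packets with short gaps.

### 3.1 The Reserve rule

For each gap, the base station draws an $\mathrm{Exp}(1)$ variable $\hat y$ conditioned on $\lceil-\hat y/\ln(1-\lambda_i)\rceil$ being equal to that gap. The $\hat y_{ij}$ are i.i.d. $\mathrm{Exp}(1)$, and $|y_{ij}-\hat y_{ij}|\le\lambda_i\max\{1,\hat y_{ij}\}$. Let $\hat Y_i$ denote their partial sums.

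For $q\ge0$, put $\theta=1-(1+2q)^{-1/2}$ and define the *reserve*
$$R_i^q=\arg\max_{j\ge0}\{\theta j-\hat Y_i(j)\}.$$
The maximum is distributed as the stationary waiting time of an M/D/1 queue with load $\theta$, whose mean is $\theta^2/(2(1-\theta))$ [19]. Differentiating in $\theta$ gives
$$\mathbb ER_i^q=q,\qquad \mathbb E\hat Y_i(R_i^q)=\varphi(q).\tag{6}$$
The reserve is nondecreasing in $q$ and has exponential tails. At an arrival it either grows by one or resets to zero, as determined by Lindley's recursion. A recursion started from zero merges with the stationary one in finite time.

Fix $\gamma$ and let $\beta=\gamma/\Gamma$. Consider the grid $\{0,\beta,2\beta,\dots,\bar q\}$, where $\bar q$ is the first multiple of $\beta$ above $\gamma^{-2}$. Let $q(X)$ be the largest grid point not exceeding $X/S-2\beta$, or $0$ if there is none.

> **Reserve rule.** When a slot is offered to the pool, serve any stream with $Q_i>R_i^{q(X)}$, using the current queue lengths. If there is none, serve the nonempty stream with the largest $\lambda_i$.

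**Proposition 4.** *For $\gamma\in(0,1/2]$ there is $\Theta=\Theta(\gamma)$ with the following property. If $\max s_i\le S/\Theta$, there is a stationary process $Z\ge0$, determined by the arrivals and the draws $\hat y$, with $\mathbb EZ=O(\gamma S)$, such that:*

*(a) Under every policy, $F\ge\Phi(X)-\kappa(4\gamma X+Z)$.*

*(b) Under the Reserve rule, whichever slots are offered,*
$$F\le\Phi(X)+\kappa\big(4\gamma X+Z+\Theta\min\{S,X-X_{\min}\}\big),$$
*where $X_{\min}(t)$ is the minimum of $X$ over $[t-\Theta/\lambda_{\min},t]$. With $X_{\min}$ replaced by $0$, this holds under every policy.*

*Proof.* See Appendix A. ∎

For an arbitrary pool and any policy, (2) and (5) give the cruder bound
$$|F-\Phi(X)|\le\kappa(2\gamma X+Z),\qquad Z=\sum_is_iZ_i+\frac S{2\gamma},\qquad \mathbb EZ\le\frac{2S}\gamma.\tag{7}$$

### 3.2 Comparison of policies

**Corollary 5.** *Let $w_i=p_i=1$, $\lambda_i=\rho/N$ and $1-\rho=1/(2N)$. As $N\to\infty$,*
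$$\frac{\mathbb E[J^*]}N\to3-\int_0^\infty e^{-x}\sqrt{1+2x}\,dx=1.344\ldots$$
*Every static priority policy has $\mathbb E[J]\ge(2-o(1))N$. Every Stationary Randomized policy of [1] has $\mathbb E[J]=\Omega(N^2)$.*

*Proof.* By Lemma 3 it suffices to consider work-conserving policies, for which $X=W$ does not depend on the policy. By Kingman's heavy-traffic theorem [19], the stationary $W/N$ converges to $\mathrm{Exp}(1)$, and its mean converges to $1$. For fixed $\gamma$, the window in Proposition 4 has length proportional to $N$, so $\mathbb E[X-X_{\min}]=o(N)$. Apply (1) and Proposition 4 with $S=N$, and then let $\gamma\to0$.

Under static priority, the first $(1-\delta)N$ streams hold $O(1/\delta)$ packets on average. Applying (2) to the other streams gives $\sum_i\mathbb EY_i(Q_i)\ge(1-\gamma-\delta/\gamma-o(1))N$. Let $\delta\to0$ and then $\gamma\to0$.

A Stationary Randomized policy selects stream $i$ with a fixed probability $\mu_i$. If it is stable, at least half of the streams have $\mu_i-\lambda_i\le N^{-2}$. Each of these has mean backlog $\lambda_i(1-\mu_i)/(\mu_i-\lambda_i)=\Omega(N)$. Now use (4). ∎

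All work-conserving policies have the same mean delay in this example. Minimizing delay therefore cannot give Theorem 1.

## 4 REDUCTION TO A FINITE HORIZON

From now on $\varepsilon\le1/20$. We prove a ratio of $1+O(\varepsilon)$, which suffices.

### 4.1 Bands

Increase each weight by a factor of at most $1+\varepsilon$ so that every $\kappa_i$ is an integer power of $1+\varepsilon$. Put $G=\lceil(\Gamma(\varepsilon)+1)/\varepsilon^2\rceil$ and $K=(1+\varepsilon)^G$. Cut the exponents into blocks of $G$ consecutive integers, with a uniformly random offset. The streams of one block form a *band*.

Our policy gives strict priority to bands with larger $\kappa$. A slot is *available* to a band if, after the arrivals of that slot, no higher band has a packet. A *band policy* transmits in exactly those available slots in which the band is nonempty. It may use the past of its own and of higher bands, and independent randomization.

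**Proposition 6.** *For every $\pi\in\Pi$ there are band policies $\pi_b$ such that, for all $t$,*
$$\mathbb E\sum_bF_b^{\pi_b}(t)\le\mathbb EF^\pi(t)+10\varepsilon\sum_iw_i\,\mathbb E[h_i^\pi(t+1)].$$
*Here $F_b$ is the part of $F$ due to band $b$, and the expectation includes the offset.*

*Proof.* See Appendix B. ∎

### 4.2 Frames

Fix one band, with load $\rho_b$. Sums over streams now run over this band. Scale its weights so that $\min\kappa_i=1$, which gives $\kappa_i\le K$.

We index the available slots by $k$ and call them *turns*. The numbers of slots $B_k$ from turn $k-1$ to turn $k$ are i.i.d. and independent of the band's arrivals. Let $A_k$ be the total size of the band's packets that arrive in these $B_k$ slots. Under every band policy,
$$W_k=(W_{k-1}+A_k-1)^+,\qquad d:=1-\mathbb EA\ge1-\rho.$$
Squaring the recursion shows that the stationary mean of $W_k$ is $\mathbb E[A(A-1)]/(2d)$. The scale of the band's cost is
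$$M=\sum_is_i+\frac{\mathbb E[A(A-1)]}{2d}\ge1.$$

Write $\langle D\rangle$ for the upper limit of the average of $\mathbb ED_k$ over turns. Our goal is a band policy $\sigma$ with
$$\langle F^\sigma-F^\pi\rangle\le2\varepsilon M\quad\text{for every band policy }\pi.\tag{8}$$

Let $L$ be a large constant. Put $C=L^{3/2}$ and $n_0=CM/d$, and let $n\in[n_0,2n_0]$ be an integer. Call $B_k$ *long* if $\rho_bB_k>LM$.

We divide the turns into *frames*. A frame starts with the band empty, and its turns are numbered from $1$. Turn $k$ is *active* if $k\le n$ and none of $B_1,\dots,B_k$ is long. Starting from turn $n$, or from the first non-active turn if that is earlier, the frame ends as soon as a turn leaves the band empty. Its non-active turns are *cleanup* turns.

Frames are observable, have i.i.d. lengths, and are the same under all band policies. Let $\mathbb P'$ be the law of $n$ turns started from an empty band, with every $B_k$ conditioned not to be long.

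**Proposition 7.** *Let $L$ be large enough in terms of $\varepsilon$.*

*(a) All of the first $n$ turns of a frame are active with probability at least $1-16/\sqrt L$. In particular, the mean frame length is at least $n/2$.*

*(b) Under $\mathbb P'$,*
$$\mathbb E'W_k\le M,\quad \mathbb E'W_k^2=O(LM^2),\quad n\operatorname{Var}'A\le4CM^2,\quad \mathbb E'\max_{k\le n}W_k\le8\sqrt C\,M.$$

*(c) If a band policy $\sigma$ serves a nonempty stream of largest $\kappa_i$ in every cleanup turn, then $\langle(F^\sigma-F^\pi)\mathbf 1_{\rm cleanup}\rangle\le\varepsilon M$ for every band policy $\pi$.*

*Proof.* See Appendix C. ∎

## 5 LOWER BOUND

We choose constants in the order $\varepsilon,\gamma,L,\alpha,H_0,\Lambda,\eta,M_0$. Given the earlier ones, $\gamma,\alpha,\eta$ are small and $L,H_0,\Lambda,M_0$ are large integers. From here on, $o(1)$ denotes a quantity that can be made arbitrarily small by the choice of the last five constants, uniformly over all bands. Until Sec. 6.2 we assume $M\ge M_0$.

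### 5.1 Slow, middle and fast streams

Put $T_0=n_0\mathbb E'B$ and $x_i=\lambda_iT_0$. Under $\mathbb P'$, stream $i$ has at most $2x_i$ expected arrivals in $n$ turns. A size has second factorial moment $2s_i(s_i-1)$, and $\mathbb E'[A(A-1)]\le2dM$. Therefore
$$\sum_ix_is_i(s_i-1)\le CM^2.\tag{9}$$

Call stream $i$ *slow* if $x_i\le\sqrt H$, *fast* if $x_i>H^{30}$, and *middle* otherwise. The middle sets for $H=H_0^{60^j}$, $0\le j<\lceil2/\alpha\rceil$, are disjoint. We can thus choose one of these values of $H$ so that
$$\sum_{\rm middle}s_i\le\alpha M,\qquad \sum_{\rm middle}x_is_i(s_i-1)\le\alpha CM^2.\tag{10}$$
By (9), fast streams have $s_i\le M/H^{14}$. Set $m=\lceil n_0/H\rceil$ and $n=mH$, and divide the $n$ turns into $H$ *epochs* of $m$ turns.

Group the fast streams into pools according to $\kappa_i$, and do the same separately for the middle streams. This gives at most $2G$ pools, indexed by $g$. A pool is *thick* if $S_g>\alpha M$. Thick pools are fast and satisfy the hypothesis of Proposition 4.

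For a slow stream, measure time from the start of the frame. Let $\tilde Y_i$ be $\lambda_i$ times the difference between the arrival times of its newest packet and of its last delivered packet, with negative times replaced by $0$. Then $\tilde Y_i\le Y_i(Q_i)$. Define the surrogate cost
$$\hat F=\sum_g\Phi_g(X_g)+\sum_{\rm slow}c_i\tilde Y_i.$$
It does not involve arrivals before the frame. By (2), (5) and Proposition 7(b), every band policy has
$$\mathbb E'\hat F_k\le4KM.\tag{11}$$

### 5.2 The planning problem

A packet of a slow stream is *retained* if it arrives by time $\Lambda T_0$ and is among that stream's first $\Lambda$ packets of the frame. The *label* of a slow stream records:

- $\kappa_i$, and $x_i$ rounded down to a multiple $\hat x_i$ of $\Lambda^{-3}$;
- the arrival times of its retained packets so far, rounded down to multiples of $T_0/\Lambda$;
- the number of retained packets that have been delivered.

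The number of possible labels is at most a constant $\ell_0=\ell_0(G,H,\Lambda)$. The cost of a label is $\psi=\kappa_i\hat x_i(t'-t'')/T_0\le K\sqrt H\Lambda$. Here $t'$ and $t''$ are the recorded times of the last retained packet and of the last delivered retained packet, or $0$ if there is none.

A slow stream is *large* if $s_i>\eta M$, and *small* otherwise. There are at most $1/\eta$ large streams.

The planning problem has state $(t,\xi,\mu,U)$. The component $t$ is the elapsed time in slots, and $\xi$ lists the labels of the large streams. The vector $\mu$ gives the mass of small streams carrying each label, where stream $i$ has mass $s_i$. Finally, $U_g\in[0,U_{\max}]$ is a backlog for pool $g$. We take $U_{\max}=9H^3\mathbb E'\Omega^2$, where $\Omega$ is the total size plus the total mean size of the band's arrivals in $n$ turns.

Initially $t=0$, $U=0$, and no label records an arrival. There are $H-1$ stages, each with three steps.

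> **1. Arrivals.** Draw an epoch from $\mathbb P'$, and let $\tau$ be its duration in slots. Update $\xi$ with its arrivals. Replace $\mu$ by $\mu\mathcal K_{t,\tau}$, where $\mathcal K_{t,\tau}$ is the transition matrix of a label under $\tau$ slots of Bernoulli$(\hat x/T_0)$ arrivals after time $t$. Add $\tau$ to $t$. Add to $U_g$ the *input* of pool $g$, and truncate at $U_{\max}$. The input is the total size of the pool's arrivals for a fast pool, and their total mean size for a middle pool.
>
> **2. Service.** The budget is $m$ turns. First attempt retained packets of large streams, one attempt at a time, observing the outcomes. Then move mass in $\mu$: moving mass $x$ to the label with $j$ more deliveries has price $jx$. Finally, lower each $U_g$ by some $a_g\in[0,U_g]$, at price $a_g$. Attempts and prices may total at most $m$.
>
> **3. Cost.** Pay $\sum_{\rm large}s_i\psi(\xi_i)+\mu\cdot\psi+\sum_g\Phi_g(U_g)$.

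Let $V$ be the minimum expected total cost.

**Lemma 8.** *Suppose that a random sequence of states follows these dynamics with non-anticipative decisions, except that $\mu$ and $U$ may be perturbed after steps 1 and 2. Let $e_\mu$ and $e_U$ be the expected total $\ell^1$ perturbations, and put $e^*=KH^{3/2}\Lambda e_\mu+KHe_U$. Then the expected total cost is at least $V-e^*$. It is at most $V+e^*$ if every decision is optimal for the current state.*

*Proof.* Consider two states that differ only in $(\mu,U)$. The second can imitate a decision of the first by making the same attempts, scaling down the moves out of labels where it has less mass, and using $\min\{a_g,U_g\}$. Neither this imitation nor step 1 increases the $\ell^1$ distances in $\mu$ or in $U$. So every cost-to-go function is $KH^{3/2}\Lambda$-Lipschitz in $\mu$ and $KH$-Lipschitz in $U$. Now sum Bellman's inequalities over the stages. They are equalities for optimal decisions. ∎

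**Theorem 9 (Lower bound).** *Let $M\ge M_0$. For every band policy $\pi$ and every history before the frame,*
$$\sum_{k\le n}\mathbb E'\hat F_k^\pi\ge mV-o(nM).$$
*In particular, $V\le5KHM$ by (11).*

*Proof.* See Appendix D. ∎

## 6 TRACKING POLICY

### 6.1 Following the plan

The planner knows the sizes of fast packets and serves an epoch after seeing all of its arrivals. The real scheduler estimates the sizes and runs one epoch behind. It compensates for the lag by serving the pools at their mean rates in the first epoch. Let $r_g$ be the mean work arriving to pool $g$ per turn under $\mathbb P'$.

> **Algorithm 1 (Tracking policy).** Every pool uses the Reserve rule in the turns offered to it.
>
> In epoch 1, offer $\lfloor mr_g\rfloor$ evenly spread turns to each pool $g$. Set $U(0)=0$.
>
> For $e=1,\dots,H-1$, do the following in epoch $e+1$.
>
> 1. Estimate the input of epoch $e$. For a middle pool it is observed. For a fast pool, use the increase of $X_g$ during epoch $e$ plus the number of attempts on the pool in that epoch. Add the estimate to $U_g(e-1)$ and project onto $[0,U_{\max}]$. Together with the time and the labels at the end of epoch $e$, this is the state before step 2 of stage $e$.
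> 2. Make the planner's optimal attempts on large streams. Read off its moves and its amounts $a_g(e)$, and let $U(e)$ be the resulting backlog vector.
> 3. For each move, select distinct small streams with the source label, whose total mass falls short of the moved mass by at most $\eta M$. Attempt the corresponding packets until they are delivered or the total price of the moves, rounded down, is used up.
> 4. Among the remaining turns, offer $\lfloor a_g(e)\rfloor$ evenly spread turns to each pool $g$.

"Evenly spread" means that in every prefix, each pool is within $2G+1$ turns of its proportional share. Giving each turn to the pool furthest behind, with idling counted as one more pool, achieves this. Algorithm 1 may idle, which Lemma 3 will repair.

**Theorem 10 (Performance of the Tracking policy).** *Let $M\ge M_0$. Under Algorithm 1,*
$$\sum_{k\le n}\mathbb E'\hat F_k\le mV+o(nM),\qquad \sum_{k\le n}\sum_{g\ \rm thick}\mathbb E'\min\{S_g,X_g-X_{g,\min}\}=o(nM),$$
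*where $X_{g,\min}=0$ if the window of Proposition 4 reaches back beyond the start of the frame.*

*Proof.* See Appendix E. ∎

### 6.2 Proof of Theorem 1

**The frame policy.** We first define a policy $\sigma_0$ for the active turns such that, for every band policy $\pi$ and every earlier history,
$$\sum_{k\le n}\mathbb E'\hat F_k^{\sigma_0}\le\sum_{k\le n}\mathbb E'\hat F_k^\pi+o(nM).\tag{12}$$
If $M\ge M_0$, take Algorithm 1 and use Theorems 9 and 10.

If $M<M_0$, the band has fewer than $M_0$ streams. Put $n=\lceil n_0\rceil$ and treat all streams as slow, so that $\hat F=\sum c_i\tilde Y_i$. By dynamic programming, minimize over band policies the expected sum of $\hat F_k$, stopped when more than $\Lambda'$ packets are queued. After stopping, serve arbitrarily.

Stopping forces $\max W_k\ge\Lambda'$, which has probability at most $8\sqrt CM_0/\Lambda'$. By (2), $Q_i\le W$ and Proposition 7(b), $\mathbb E'\hat F_k^2$ is bounded in terms of $K$, $L$ and $M_0$. Cauchy–Schwarz then gives (12) for a large constant $\Lambda'$.

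Let $\sigma$ use the work-conserving version of $\sigma_0$ from Lemma 3 in active turns, and priority by $\kappa_i$ in cleanup turns.

**Proof of (8).** Given that turn $k$ is active, the first $k$ turns have law $\mathbb P'$. Combining (11), (12), Proposition 7(a) and Wald's identity over frames gives
$$\langle(\hat F^{\sigma_0}-\hat F^\pi)\mathbf 1_{\rm active}\rangle\le O(KM/\sqrt L)+o(M).$$

We now pass from $\hat F$ to $F$. Recall that the queues of $\sigma$ are no longer than those of $\sigma_0$.

Apply Proposition 4 to the thick pools and (7) to the other pools, under both $\sigma_0$ and $\pi$. The $Z$ terms are stationary and independent of the turn times, with total mean $O(\gamma M+G\alpha M/\gamma)$. By (5), $\sum_gX_g\le2\hat F+M$, whose average is $O(KM)$ under both policies. The terms with $\Theta$ are controlled by Theorem 10. The pools therefore add an error $O(\gamma K^2M)+o(M)$.

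For slow streams, $Y_i(Q_i)\ge\tilde Y_i$ under $\pi$. Under $\sigma$, the two differ only while the stream's first packet of the frame is queued, and then by at most that packet's $y_{ij}$. The packet leaves by the time the band empties. By Wald's identity and Proposition 7(b), this takes at most $\mathbb E'\max_kW_k/d\le8n/\sqrt C$ active turns in expectation. By (3) with $|I|\le1$, the slow streams add an error $O(\Gamma KM/\sqrt C+\gamma KM)$.

The total over active turns is at most $\varepsilon M$ once $\gamma$, then $L$, then the remaining constants are chosen. Proposition 7(c) now gives (8).

**From turns to slots.** Between consecutive turns, $F^\sigma-F^\pi$ is constant and $W$ does not decrease. The length $B_{k+1}$ is independent of their values at turn $k$, and these values are bounded in $L^2$. By the law of large numbers for the turn times, (8) also holds for averages over slots, and the slot average of $\mathbb EW$ is at least its turn average.

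Undo the scaling of the weights and sum over bands. By (4), the errors $2\varepsilon M$ add up to at most $10\varepsilon N\,\mathbb E[J^\sigma]$, which is finite because $\sigma$ is work-conserving. By (1) and Proposition 6, for every $\pi\in\Pi$,
$$\mathbb E[J^\sigma]\le(1+10\varepsilon)\mathbb E[J^\pi]+10\varepsilon\,\mathbb E[J^\sigma].$$
With the rounding of the weights, the ratio is at most $(1+\varepsilon)(1+10\varepsilon)/(1-10\varepsilon)$.

**Running time.** We have $s_i\le1/\lambda_i$, and $M-\sum s_i$ is at most the mean work in the whole network. Hence $M$, $n$, $U_{\max}$ and the bound $LM/\rho_b$ on $B$ under $\mathbb P'$ are polynomial in $P$. The law of $B$ under $\mathbb P'$ follows from the one-dimensional recursion for the work of the higher bands. The law of an epoch's duration and inputs follows by convolution.

In the planning problem, $t$, $\xi$ and the remaining budget take polynomially many values. The vectors $\mu$, $U$ and the decisions have constant dimension and polynomial range. By the Lipschitz bounds of Lemma 8, backward induction on a grid of inverse-polynomial mesh loses at most $1=o(M)$, which the error terms absorb.

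If $M<M_0$, a state consists of a bounded number of arrival times, each of polynomial range. In both cases the degree depends only on $\varepsilon$. Each decision needs a table lookup and polynomial bookkeeping. ∎

## 7 CONCLUDING REMARKS

For FIFO queues with Bernoulli arrivals and i.i.d. unreliable channels, the minimum weighted AoI can be approached within any fixed factor $1+\varepsilon$, at every load below one, with no exponential dependence on the number of streams.

The scheme is not meant for deployment. Its exponent $f(\varepsilon)$ is very large, and its running time is polynomial in $1/\lambda_{\min}$ and $1/(1-\rho)$ rather than in their logarithms. The Reserve rule, in contrast, is simple, and it approaches the optimum in Corollary 5. We leave open a running time polynomial in the bit length of the input, and the worst-case ratio of the FIFO Max-Weight policy of [1].

## A PROOF OF PROPOSITION 4

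Take $\kappa=1$. The process $Z$ is the sum of the error terms below that do not depend on the policy.

**Preliminary errors.** The differences $y_{ij}-\hat y_{ij}$ are i.i.d. in $j$, with mean $0$ and variance at most $3\lambda_i^2$. By Kingman's bound, $|F-\sum s_i\hat Y_i(Q_i)|$ is at most $\gamma X$ plus a term of mean at most $3\sum s_i\lambda_i^2/\gamma\le3/\gamma$. This is at most $\gamma S$, since $S\ge\Theta$.

Define
$$E=\Big|\sum_is_i(Z_i-\mathbb EZ_i)\Big|+\sum_{q\in\rm grid}\Big(\Big|\sum_is_i(R_i^q-q)\Big|+\Big|\sum_is_i\big(\hat Y_i(R_i^q)-\varphi(q)\big)\Big|\Big).$$
By (6), each inner sum has independent centered terms. Since $\sum s_i^2\le S^2/\Theta$, we have $\mathbb EE\le\beta S$ for large $\Theta$.

**Part (a).** Let $q$ be the largest grid point not exceeding $X/S$, and let $\theta$ correspond to $q$. By the definition of the reserve, $\hat Y_i(Q_i)\ge\hat Y_i(R_i^q)+\theta(Q_i-R_i^q)$. Hence
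$$\sum_is_i\hat Y_i(Q_i)\ge S\varphi(q)+\theta(X-Sq)-E.$$
If $q<\bar q$, the right side is at least $\Phi(X)-\beta S-E$. If $q=\bar q$, then $\theta\ge1-\gamma$ and it is at least $\Phi(X)-\gamma X-E$.

**Part (b).** If $X>S\bar q$, then $S\le\gamma^2X$. By (2), $F\le(1+2\gamma)X+E$, and by (5), $\Phi(X)\ge(1-2\gamma)X$. So assume $X\le S\bar q$.

For a constant $\omega\le\Theta$, call stream $i$ *good* at time $t$ if the window $[t-\omega/\lambda_i,t]$ satisfies two conditions:

1. some arrival in the window resets $R_i^{\bar q}$ to zero;
2. throughout the window, $\sum_{j:\lambda_j\le\lambda_i}s_jR_j^q<S(q+2\beta)$ for every grid point $q$.

Goodness does not depend on the policy. The last reset occurred at the $(R_i^{\bar q}+1)$th most recent arrival. So condition 1 fails with probability tending to $0$ as $\omega\to\infty$, uniformly in $\lambda_i$.

For condition 2, cover the window by at most $\omega/\beta+1$ blocks of $\lceil\beta/\lambda_i\rceil$ slots. Within a block, $R_j^q$ is at most its value in the first slot plus the number of later arrivals in the block. The resulting bound on the sum has mean at most $S(q+\beta)$. Its variance is at most $S^2/\Theta$ times a constant depending on $\gamma$. By Chebyshev's inequality, condition 2 fails with probability tending to $0$ as $\Theta\to\infty$.

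Choosing $\omega$ and then $\Theta$ large, Cauchy–Schwarz shows that $E'=\sum_{i\ \rm not\ good}s_iR_i^{\bar q}$ has mean at most $\beta S$.

Suppose that the second clause of the Reserve rule serves stream $i$. At that moment $q(X)>0$, every queue is within its reserve, and all streams of larger rate are empty. Thus
$$S(q(X)+2\beta)\le X\le\sum_{j:\lambda_j\le\lambda_i}s_jR_j^{q(X)}.$$
By condition 2, this does not happen to a good stream during its window.

Put $q=q(X_{\min})$. During its window, a good stream is therefore served only when $Q_i>R_i^q$. The inequality $Q_i\ge R_i^q$ holds at the reset and is preserved by arrivals and by such services. So it holds at time $t$. If $X_{\min}$ is replaced by $0$, it holds trivially under every policy.

Since $Sq\ge X_{\min}-3\beta S$, it follows that
$$\sum_is_i(Q_i-R_i^q)^+\le X-Sq+E+E'\le X-X_{\min}+3\beta S+E+E'.$$
Applying (3) to the $\hat y_{ij}$ gives
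$$\sum_is_i\hat Y_i(Q_i)\le S\varphi(q)+E+\Gamma\sum_is_i(Q_i-R_i^q)^++\gamma X+\sum_is_iZ_i'.$$
Finally, $S\varphi(q)\le\Phi(X)$, $\Gamma\beta=\gamma$ and $X-X_{\min}\le\bar q\min\{S,X-X_{\min}\}$. Taking $\Theta\ge\Gamma\bar q$ completes the proof. ∎

## B PROOF OF PROPOSITION 6

Fix the offset and a band $b$. We simulate $\pi$ with the real arrivals and sizes of band $b$ and of higher bands, and with independent copies for lower bands. In each available slot, $\pi_b$ repeats the earliest attempt on band $b$ that $\pi$ has made by then and that has not yet been repeated.

This policy is non-anticipative. In an available slot, all higher-band packets have been delivered, so their sizes are known. The outcomes of the earlier attempts on band $b$ are known because those attempts have been repeated.

Let $D$ be the number of attempts not yet repeated at the end of slot $t$. Consider one server whose input consists of the higher-band packets, together with one unit of work at each attempt of $\pi$ on band $b$. Policy $\pi$ serves this input with a backlog equal to its higher-band work. The priority system serves the same input without idling. So $D$ is at most the higher-band work under $\pi$.

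Let $Q_i$ and $Q_i'\ge Q_i$ be the queue lengths under $\pi$ and $\pi_b$. Their difference is the number of successful attempts on stream $i$ that have not been repeated. Whether an attempt has been repeated by time $t$ is determined by the history before its outcome and by the higher-band arrivals and sizes. Given these, it succeeds with probability $1/s_i$. Hence
$$\mathbb E\sum_{i\in b}s_i(Q_i'-Q_i)=\mathbb ED\le\mathbb E\sum_{j\text{ above }b}s_jQ_j.$$

By (3) with $\gamma=\varepsilon$,
$$Y_i(Q_i')-Y_i(Q_i)\le(\Gamma(\varepsilon)+1)(Q_i'-Q_i)+\varepsilon Q_i+Z_i'.$$
Let $\bar\kappa_b$ be the largest power of $1+\varepsilon$ in the block of band $b$. Multiplying by $c_i\le\bar\kappa_bs_i$ and summing over bands, the expected increase of $F$ is at most
$$(\Gamma(\varepsilon)+1)\sum_js_j\,\mathbb EQ_j\sum_{b\text{ below }j}\bar\kappa_b+\varepsilon\,\mathbb E\sum_ic_i(1+Q_i).$$

Each exponent is the top of its block with probability $1/G$. So the inner sum has mean at most $\kappa_j/(\varepsilon G)$ over the offset. The increase is then at most $2\varepsilon\,\mathbb E\sum c_i(1+Q_i)$, and (4) gives the claimed bound. Lemma 3, applied to the available slots, turns $\pi_b$ into a band policy. ∎

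## C PROOF OF PROPOSITION 7

**Part (a).** We have $\mathbb E(A-1)^2=\mathbb E[A(A-1)]+d\le2dM$ and $\mathbb E[A\mid B]=\rho_bB$. If $B$ is long, then $\rho_bB-1\ge\rho_bB/2$. Jensen's inequality gives $\mathbb E[(\rho_bB)^2;\text{long}]\le8dM$, and so
$$\mathbb P(\text{long})\le\frac{8d}{L^2M},\qquad \mathbb E[A;\text{long}]\le\frac{8d}L.\tag{13}$$
A union bound over $n\le2CM/d$ turns proves (a).

**Part (b).** The variable $A$ is stochastically smaller under $\mathbb P'$. Thus $\mathbb E'W_k\le M$ and $\mathbb E'[A(A-1)]\le2d(M-1)$. By (13), $d'=1-\mathbb E'A$ lies in $[d,2d]$. Hence $\mathbb E'(A-1)^2\le2dM$, which gives the variance bound.

Since the drift is negative, $\max_kW_k$ is at most twice the largest absolute centered partial sum of the $A_k$. Doob's inequality gives the bound on $\mathbb E'\max_kW_k$.

For the second moment, $W_k$ is stochastically smaller than its stationary version $W$. Cubing the recursion gives
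$$3d'\,\mathbb E'W^2=3\,\mathbb E'W\;\mathbb E'(A-1)^2+\mathbb E'[A(A-1)(A-2)].$$
Given $B$, the moment $e_r=\mathbb E[\binom Ar\mid B]$ is the coefficient of $z^r$ in
$$\prod_i\Big(1+\lambda_is_i\sum_{j\ge1}(s_i-1)^{j-1}z^j\Big)^B.$$
Comparing terms gives $e_3\le(\max s_i+\rho_bB)e_2\le(L+1)Me_2$ when $B$ is not long. Therefore $\mathbb E'[A(A-1)(A-2)]=O(LdM^2)$ and $\mathbb E'W^2=O(LM^2)$.

**Part (c).** Let $D$ be the work after the last active turn of a frame, or $0$ if there is none. Let $\ell$ be the number of cleanup turns. Emptying work $x$ takes $x/d$ turns on average. Splitting according to how the active turns end, and using (13) and (b), we get
$$\mathbb E\ell\le\frac Md+n\Big[\mathbb P(\text{long})\Big(1+\frac Md\Big)+\frac8L\Big]=O(n/L),$$
$$\mathbb E[D\ell]\le\frac{O(LM^2)}d+n\Big[\mathbb P(\text{long})\Big(M+\frac{O(LM^2)}d\Big)+\frac{8M}L\Big]=O(nM/\sqrt L).$$

Fix $z\in(0,K]$ and consider the work of the streams with $\kappa_i\ge z$. When the cleanup begins, this work under $\sigma$ exceeds that under $\pi$ by at most $D$. The bound persists, because $\sigma$ serves these streams whenever they are nonempty. Integrating over $z$ gives $\sum\kappa_i(W_i^\sigma-W_i^\pi)\le KD$ throughout the cleanup.

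Both policies observe whether a turn is a cleanup turn. In expectation we may therefore replace $W_i$ by $s_iQ_i$ on that event. Cleanup turns make up a fraction $O(1/L)$ of all turns. Applying (2) with $\gamma_0=\varepsilon/(4K)$, and Cauchy–Schwarz to the $Z_i$, gives
$$\langle(F^\sigma-F^\pi)\mathbf 1_{\rm cleanup}\rangle\le2\gamma_0KM+O\big(KM\sqrt{\Gamma(\gamma_0)/L}\big).$$
This is at most $\varepsilon M$ for large $L$. ∎

## D PROOF OF THEOREM 9

All expectations in Appendices D and E are under $\mathbb P'$. We begin with three estimates that are used in both.

**(D1) Labels approximate the cost.** Let $t_n$ be the duration of the $n$ turns in slots. By Markov's inequality, a given slow stream has an unretained packet with probability at most $(2\sqrt H+2)/\Lambda$. At every time, and whatever has been delivered,
$$|c_i\tilde Y_i-s_i\psi|\le c_i\big(\sqrt H/\Lambda+\Lambda^{-2}\big)+w_it_n\mathbf 1\{i\text{ has an unretained packet}\}.$$
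We have $\mathbb Et_n\le2T_0$ and $\operatorname{Var}(\rho_bt_n)\le n\operatorname{Var}A\le4CM^2$. Thus $\sum_{\rm slow}w_i\|t_n\|_2\le2K(\sqrt H+\sqrt C)M$. By Cauchy–Schwarz, the right sides have expected sum $o(M)$.

**(D2) Small streams follow the fluid.** Given the past and the duration of an epoch, its arrivals change the labels of the small streams independently. Each transition is within total variation $\Lambda^{-2}$ of $\mathcal K_{t,\tau}$. Since $\sum_{\rm small}s_i^2\le\eta M^2$, the new mass vector has expected $\ell^1$ distance at most $(2\Lambda^{-2}+\sqrt{\ell_0\eta})M$ from $\mu\mathcal K_{t,\tau}$. Over all stages, these perturbations contribute $o(M)$ to $e^*$ in Lemma 8.

**(D3) Size noise.** For any set of streams, the change of $X-W$ is the sum of two martingales, each in its own filtration:
$$\sum_{\rm arrivals}(s_i-\text{size})\qquad\text{and}\qquad\sum_{\rm attempts}(1-s_i\mathbf 1_{\rm success}).$$
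An arrival adds variance $s_i(s_i-1)$, and an attempt adds variance $s_i-1$. Over $n$ turns, each martingale therefore has variance at most $2\sum x_is_i(s_i-1)$. By (9) this is at most $2CM^2$. For a middle pool, (10) and Doob's inequality show that both martingales have expected maximum absolute value $o(M)$.

**The comparison.** Fix $u\in\{0,\dots,m-1\}$. Ignore the packets that arrived by turn $u$, and measure time and labels from that turn. We let the planner copy, in stage $e$, what $\pi$ does in turns $u+(e-1)m+1,\dots,u+em$.

In step 1 we use the real arrivals of these turns and then perturb $\mu$ to the real mass vector. This perturbation is covered by (D2).

In step 2 the planner first repeats the attempts of $\pi$ on retained packets of large streams. These decisions are non-anticipative. Each outcome has success probability $p_i$ given the earlier outcomes, the whole epoch's arrivals, the sizes of all packets of other kinds, and the randomization of $\pi$. Later epochs are independent of all this information.

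Next the planner moves mass according to the retained packets of small streams that $\pi$ delivered. The price of these moves minus the attempts that $\pi$ spent on retained packets of small streams is a martingale sum. Its variance is at most $\eta M\cdot\Lambda M$. If the difference is positive, we cancel moves whose total mass is at most the difference, so that the price no longer exceeds the attempts. We then perturb $\mu$ back to the real vector. The expected perturbation is at most $2\sqrt{\eta\Lambda}\,M$ per stage.

Finally, $a_g$ is the number of attempts that $\pi$ made on non-ignored packets of pool $g$, or $U_g$ if that is smaller. The budget $m$ is respected. For a fast pool, induction gives $U_g\le W_g$ at turn $u+em$. For a middle pool, unrolling the recursion for $U_g$ shows that $U_g-W_g$ is at most twice the maximum absolute value of the first martingale in (D3).

By Sec. 2.3, $\mathbb E|W_g-X_g|\le\sqrt{M\max_{i\in g}s_i}=o(M)$ for every pool. Moving the time origin forward only lowers $\tilde Y_i$. Together with (D1), these facts bound the expected cost of stage $e$ by $\mathbb E\hat F^\pi_{u+em}+o(M)$.

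Lemma 8 now gives
$$V\le\sum_{e=1}^{H-1}\mathbb E\hat F^\pi_{u+em}+o(HM).$$
Summing over $u$ proves the theorem. ∎

## E PROOF OF THEOREM 10

For a fast pool, let $\delta_g(e)$ be the value of $X_g-W_g$ at the end of epoch $e$. The estimated input of epoch $e$ equals the true input plus $\delta_g(e)-\delta_g(e-1)$. Put
$$\mathcal E=\sum_{g\ \rm fast}\ \sum_{e<H}\mathbb E|\delta_g(e)|<\infty.$$

**Step 1: cost of the plan.** Define the state after stage $e$ by $U(e)$ and by labels that include the arrivals up to the end of epoch $e$ and the deliveries up to the end of epoch $e+1$. These deliveries concern packets that arrived earlier. So the state is independent of the duration, arrivals and new sizes of epoch $e+1$, and Lemma 8 applies.

The perturbations of $U$ have expected total at most $2\mathcal E$. Those of $\mu$ have three sources:

- arrivals, which are covered by (D2);
- the selection of whole streams, which misses mass at most $\ell_0^2\eta M$ per stage;
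- selected packets that remain undelivered.

The total size of the selected packets has mean at most the price and variance at most $\eta\Lambda M^2$. Their expected remaining size is thus at most $1+\sqrt{\eta\Lambda}\,M$. By memorylessness, this also bounds the expected mass of the streams left unfinished. Lemma 8 gives
$$\mathbb E[\text{total stage cost}]\le V+2KH\mathcal E+o(M).\tag{14}$$

**Step 2: the pools follow the plan.** Fix a pool and omit $g$. Let $\mathcal A(k)$ be the total size that has arrived by turn $k$, and put $\mathcal M(k)=\mathcal A(k)-rk$. The steps of $\mathcal M$ are i.i.d., centered and at least $-1$. The work arriving to different streams is nonnegatively correlated through $B$. So $\mathcal M$ has variance at most $v=4CM^2/H$ per epoch.

Define
$$\Delta=\max_e\Big|U(e)-\mathcal A(em)+\sum_{j\le e}a(j)\Big|.$$
The value before each projection is at most $3H\Omega$. By the choice of $U_{\max}$, the expected total amount cut at $U_{\max}$ is at most $1$. For a fast pool, the correction at $0$ in stage $e$ is at most $|\delta(e)-\delta(e-1)|$. Using (D3) for the middle pools, we get $\sum_g\mathbb E\Delta_g\le3\mathcal E+o(M)$.

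For a turn $k=(e+f)m$ with $e\ge1$ and $0<f\le1$, put
$$\tilde U(k)=(1-f)U(e-1)+fU(e),\qquad \tilde O(k)=mr+\sum_{j<e}a(j)+fa(e).$$
Substituting, we find that up to an error of at most $\Delta$,
$$\mathcal A(k)-\tilde O(k)=\tilde U(k)+(1-f)\big[\mathcal M(em)-\mathcal M(em-m)\big]+\big[\mathcal M(k)-\mathcal M(em)\big].\tag{15}$$
The drift cancels because of the term $mr$. In epoch 1, put $\tilde U=0$ and $\tilde O(k)=rk$, so that the left side equals $\mathcal M(k)$.

Let $\mathcal O(k)$ be the number of turns offered to the pool by turn $k$. Let $\nu_e$ be the number of attempts on slow streams in epoch $e+1$. Even spreading and $a(e)\le m-\nu_e$ give
$$-\nu_e-O(H)\le\mathcal O(k)-\tilde O(k)\le O(H).$$
Moreover $\sum_e\mathbb E\nu_e\le2\sqrt HM$, since this bounds the expected work of the slow streams.

The pool wastes an offered turn only when it is empty. Hence
$$W(k)=\mathcal A(k)-\mathcal O(k)+\max_{j\le k}\big(\mathcal O(j)-\mathcal A(j)\big)^+.$$
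Let $D$ be the largest drop of $\mathcal M$ within any epoch, measured from the start of that epoch. By (15) and $\tilde U\ge0$, the last term is at most $2D+\Delta+O(H)$.

By Freedman's inequality [20], the drop in one epoch exceeds $x$ with probability at most $\exp(-x^2/(2v+2x))$. A union bound over epochs gives $\mathbb ED=O(\sqrt{v\log H}+\log H)=o(M)$. Bounding the brackets in (15) by Doob's inequality, we obtain
$$\frac1H\sum_g\sum_{\rm epochs}\mathbb E\max_{k\in\rm epoch}|W_g(k)-\tilde U_g(k)|\le6\mathcal E+o(M).\tag{16}$$

**Step 3: the estimation error.** By (5), $\sum_gU_g(e)$ is at most twice the cost of stage $e$ plus $M$. Combining this with (14), (16) and $V\le5KHM$ gives, for large $H$,
$$\sum_g\sum_{e<H}\mathbb EW_g(em)\le H^2(M+\mathcal E).$$
For a fast pool, Sec. 2.3 gives $\mathbb E\delta_g(e)^2\le H^{-14}M\,\mathbb EW_g(em)$. By Cauchy–Schwarz over at most $GH\le H^2$ terms,
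$$\mathcal E^2\le H^{-10}M(M+\mathcal E).$$
Hence $\mathcal E\le2M/H^5$. The right side of (14) is therefore $V+o(M)$, and that of (16) is $o(M)$.

We can also replace $W_g$ by $X_g$ in (16). For a middle pool this follows directly from (D3). For a fast pool, apply Doob's inequality to the martingales of (D3) within each epoch, and then Cauchy–Schwarz over the epochs. The expected change of $X_g-W_g$ within an epoch has average $O(M\sqrt{C/H})$. Thus
$$\frac1H\sum_g\sum_{\rm epochs}\mathbb E\max_{k\in\rm epoch}|X_g(k)-\tilde U_g(k)|=o(M).\tag{17}$$

**Step 4: the cost.** By convexity, $\sum_k\Phi_g(\tilde U_g(k))\le m\sum_e\Phi_g(U_g(e))$. By (17), replacing $\tilde U_g$ by $X_g$ adds $o(nM)$ in expectation.

Consider a slow stream during epoch $e+1$. Its $\tilde Y_i$ is at most its value in the state after stage $e-1$, plus $\lambda_i$ times the advance of its last arrival time over epochs $e$ and $e+1$. For $e\le1$ the first term is $0$.

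The expected time since the last arrival, truncated at the start of the frame, is nondecreasing in time. So the expected advance is at most the expected duration of two epochs, which is at most $4T_0/H$. The slow streams thus add at most $4KM/\sqrt H$ per turn. Together with (D1) and (14), this proves the first claim.

**Step 5: the backlog varies slowly.** Fix a thick pool and let $\ell=\lceil m/H^2\rceil$. The first $\ell$ turns of each epoch make up a fraction $o(1)$ of all turns, and each contributes at most $S_g\le M$ to the second claim.

For any other turn $k$, lying in epoch $e+1$, the function $\tilde U_g$ varies by at most $(\ell/m)(U_g(e-1)+U_g(e))$ over turns $k-\ell,\dots,k$. The average of $\mathbb EU_g(e)$ over $e$ is $O(KM)$. By (17), the expected oscillation of $X_g$ over these turns therefore has average $o(M)$. Between turns, $X_g$ does not decrease.

It remains to check that these $\ell$ turns cover the window of Proposition 4, whose length is at most $\Theta T_0/H^{30}$. Their duration, multiplied by $\rho_b$, has mean at least $\rho_bT_0/H^3$ and variance at most $4CM^2$. Since the pool is thick,
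$$\rho_bT_0\ge\sum_{i\in g}s_ix_i\ge\alpha MH^{30}.$$
By Chebyshev's inequality, the window fails to be covered with probability at most $16C/(\alpha^2H^{54})=o(1)$. On that event the turn contributes at most $M$. This proves the second claim. ∎
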